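# The Average-Case Regret of Best-Cost Heuristics for Unit-Size Busy Time Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In busy time minimization, jobs with fixed time windows are assigned to servers so that the total power-on time is as small as possible. The best-cost heuristic of Martinovic and Strasdat places every arriving job where it adds the least busy time. Its worst case is poor, yet it beat the other heuristics in their tests. We analyze it for unit-size jobs and any fixed server capacity $g\ge2$. Starting times form a Poisson process of rate one, durations are independent and of scale $\lambda$, and the arrival period is polynomial in $\lambda$ and at least $\lambda^3$. The duration density must satisfy mild decay and positivity conditions. We prove that the expected excess over the offline optimum is $O(\lambda^{(g-1)/(2g-1)})$ per unit of time, whenever ties are broken by an order that does not depend on the arriving job. This bound is attained: one tie-breaking order gives exactly this growth, and it is optimal, up to a constant factor, among all rules that learn a duration only after placing the job. For $g=2$ and durations bounded away from zero, the bound is tight up to a logarithmic factor for every such order, including the original one. In contrast, rules that ignore durations, such as first-fit by starting times, lose $\Omega(\sqrt\lambda)$ if the hazard rate is bounded. We also show that the worst-case ratio of the greedy track heuristic is exactly 3.

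*Keywords:* Cutting and Packing, Busy Time Minimization, Temporal Bin Packing, Online Heuristics, Probabilistic Analysis

## 1. Introduction

We study the unit-size *busy time minimization problem (BTMP)*. Its input consists of

- a set of *jobs*, where job $i$ is active during $[s_i,e_i)$, and
- an unlimited supply of identical *servers*, each able to run $g$ jobs at once.

Every job has to be assigned to one server, and the total time during which servers carry at least one job is to be minimized. The model also covers jobs whose sizes all lie in $(1/(g+1),1/g]$, relative to the capacity.

Most theoretical work on the BTMP concerns the worst case. First-fit by non-increasing lengths has a ratio between 3 and 4, see [4], and the greedy track heuristic has a ratio of at most 3, see [1]. There are also 2-approximations [7] and, for fixed $g$, an approximation scheme [2]. All these methods need the whole instance in advance.

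Martinovic and Strasdat [10] proposed an online alternative, the *best-cost heuristic* BCH-T. It scans the jobs by starting time and always takes a cheapest server. They showed that its worst-case ratio is unbounded as $g$ grows. Nevertheless, it was the best of four heuristics on almost all of their benchmark instances, including the random half-capacity instances from [11]. There is similar evidence from practice. A bucketed version of the same score, based on predicted ending times, is used in Google's cluster scheduler [9], and any-fit rules using ending times performed best in the evaluation [8]. We are not aware of a theorem that accounts for this behavior.

The closest analytical results do not use ending times. The expected waste of simple rules has been studied for bin packing without departures [12] and for first-fit storage allocation with departures [3]. For server packing with Poisson arrivals and unknown durations, asymptotically optimal policies are given in [13]. The best published optimality gap we know for that model is of order $\sqrt\lambda$ when about $\lambda$ jobs are present, see [6].

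In this article, we determine what the best-cost principle guarantees on random unit-size instances with Poisson starting times. The precise assumptions are given in Sect. 2. As our main contribution, Sect. 3 shows that it uses on average only

$$O(\lambda^{\theta}),\qquad \theta:=\frac{g-1}{2g-1}<\frac12,$$

more servers than an optimal offline schedule. So a greedy rule without parameters, and without knowledge of the distribution, beats the square-root order for every $g$.

Sect. 4 shows that the exponent is exact for one natural tie-breaking order. For BCH-T itself, we prove this when $g=2$ and durations are bounded away from zero. In the remaining cases we obtain only the upper bound for BCH-T. For bounded hazard rates, this already separates it from first-fit by starting times. Finally, Sect. 5 answers a question on the greedy track heuristic raised in [10].

## 2. Preliminaries

### 2.1. Random Instances

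Fix an integer $g\ge2$, a number $\kappa\ge3$, and a positive random variable $D$ whose density $f$ has the following properties:

- **(A1)** $f(u)\le C(1+u)^{-p}$ for some $C>0$ and $p>3$.
- **(A2)** For some $a\ge0$, $f$ is bounded away from zero on every compact subset of $(a,\infty)$.

Examples are exponential, shifted exponential and lognormal distributions, and Pareto distributions with finite variance.

**Definition 1.** *Let $\lambda^3\le n\le\lambda^\kappa$. In the random instance $E(n,\lambda)$, the starting times form a Poisson process of rate one on $[0,n]$, and the durations are independent copies of $\lambda D$. The regret of a method with busy time $ALG$ is $\mathbb E[ALG-OPT]/n$, where $OPT$ is the offline optimum.*

For $g=2$ and exponential $D$, this is a continuous-time version of the generator behind Category (C) in [10].

All asymptotics refer to $\lambda\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $g$, $f$ and $\kappa$, and may change from line to line. We put $L:=\log^2\lambda$.

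An event holds *with overwhelming probability (w.o.p.)* if it fails with probability $O(\lambda^{-k})$ for every $k$, uniformly in the time parameters involved. Polynomially many such events hold simultaneously w.o.p. All costs below have polynomially bounded second moments. By the Cauchy–Schwarz inequality, the failure events therefore contribute $o(1)$ to their expectations. Almost surely, all starting and ending times are distinct.

### 2.2. Theoretical Foundations

**Definition 2.** *A server is busy if it carries a job, full if it carries $g$ jobs, and open if it is busy but not full. The horizon of a busy server is the latest ending time of its current jobs. A start-up makes an idle server busy, and a shutdown makes a busy server idle.*

Let $N(t)$ be the number of active jobs and $B(t)$ the number of busy servers. Then

$$H(t):=gB(t)-N(t)$$

is the number of *free slots* on busy servers. Let $\Gamma(s,t)$ count the shutdowns in $(s,t]$. If there is no start-up in $(s,t]$, then

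$$H(t)=H(s)+N(s)-N(t)-g\,\Gamma(s,t). \tag{1}$$

Writing $\operatorname{len}$ for the total duration of all jobs, every schedule satisfies

$$ALG=\frac{\operatorname{len}}{g}+\frac1g\int_0^\infty H(t)\,dt. \tag{2}$$

We need a standard concentration result, see [5].

**Lemma 1.** *Let $X$ be a sum of adapted $\{0,1\}$-valued variables, and let $\Lambda$ be the sum of their conditional means. For every $u>0$,*

$$\mathbb P(X\le u/2,\ \Lambda\ge u)\le e^{-u/8},\qquad \mathbb P(X\ge 2u,\ \Lambda\le u)\le e^{-u/3}.$$

*The same holds if $X$ counts the jobs with $(s_i,e_i)$ in a predictable region and $\Lambda$ is the intensity measure of that region.*

*Proof.* Apply Markov's inequality to the supermartingales $2^{-X}e^{\Lambda/2}$ and $2^{X}e^{-\Lambda}$, formed with the partial sums. □

**Lemma 2.** *W.o.p., all $0\le s\le t\le n$ satisfy*

$$\Big|N(t)-N(s)-\int_s^t\mathbb P(\lambda D>u)\,du\Big|\le C\sqrt{L\cdot\min\{t-s+L,\ \lambda\}}.$$

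*Proof.* We have $N(t)-N(s)=X-Y$, where $X$ counts the jobs active at $t$ but not at $s$, and $Y$ those active at $s$ but not at $t$. These are independent Poisson variables with means at most $\min\{t-s,\lambda\mathbb ED\}$. The difference of their means is the integral above. Poisson tail bounds give the claim for all integers $s,t$. W.o.p., every unit interval in $[0,n]$ contains at most $L$ starting or ending times, which covers the other values. □

The next lemma allows us to compare a heuristic with $\operatorname{len}/g$ instead of $OPT$. Any exponent below $1/3$ would serve, and we do not try to optimize it.

**Lemma 3.** *We have $\mathbb E[OPT]\le \mathbb E[\operatorname{len}]/g+O(n\lambda^{1/4}\log^3\lambda)$.*

*Proof.* We absorb the fluctuations of $N$ by batches of $g$ nearly identical jobs. Put

$$\delta:=\sqrt\lambda\,L,\qquad Q:=\lceil\sqrt\delta\,L\rceil,\qquad K:=\lceil (a+2)\lambda/\delta\rceil,$$

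and call $[b\delta,(b+1)\delta)$ *block $b$*. By Lemma 2, w.o.p. on $[\lambda^2,n]$, the function $N$ stays within $O(\sqrt{\lambda L})$ of $\lambda\mathbb ED$ and varies by $o(Q)$ over any time $2\delta$. Define

$$U_b:=Q(b+K)+\Big\lfloor\frac{N(b\delta)-\lambda\mathbb ED}{g}\Big\rfloor,\qquad \gamma(k):=\lceil k/Q\rceil+(k\bmod Q).$$

Consider the blocks $b$ with $\lambda^2\le(b-1)\delta$ and $(b+1)\delta\le n$. They satisfy $0<U_b-U_{b-1}\le2Q$. For every integer $k\in(U_{b-1},U_b]$, we form a *batch* of $g$ jobs starting in block $b$ and ending in block $\gamma(k)$, and give it its own server.

This is possible w.o.p. Indeed, each pair of blocks is requested at most three times. Moreover, $\gamma(k)-b=(1+o(1))K$. By (A2), the number of jobs for such a pair is thus Poisson with mean at least $c\delta^2/\lambda=cL^2$.

Let $t\in[2\lambda^2,n-\delta]$ lie in block $b$. The batches starting before and ending after this block correspond to the integers $k\le U_{b-1}$ with $\gamma(k)>b$. Their number is

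$$U_{b-1}-Qb+\binom Q2=\frac{N(t)}g-M+O(Q),\qquad M:=\frac{\lambda\mathbb ED}{g}-QK-\binom Q2.$$

These batches are full at time $t$. Since $\gamma$ takes each value $Q$ times, at most $3Q$ further batches are busy. In addition, at most $gM+O(Q)$ active jobs belong to no batch.

By interval coloring, the unbatched jobs contained in $[2\lambda^2,n-\delta]$ therefore fit on $M+O(Q)$ servers. Together with the batches, this gives at most $N(t)/g+O(Q)$ busy servers at each such $t$. Every remaining job gets its own server. All busy time not counted so far is bounded by the total duration of the jobs not contained in $[2\lambda^2,n-\delta]$, whose mean is $O(\lambda^3)=O(n)$. As $Q=O(\lambda^{1/4}\log^3\lambda)$, the claim follows. □

For a given method, put

$$w:=1+\frac1n\int_0^n\mathbb EH(t)\,dt.$$

By (A1), we have $\int_n^\infty\mathbb EH\le g\int_n^\infty\mathbb EN=O(\lambda^2)$. Hence (2) and Lemma 3 yield

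$$\frac wg-O(\lambda^{1/4}\log^3\lambda)\ \le\ \text{regret}\ \le\ \frac wg+o(1). \tag{3}$$

## 3. Best-Cost Heuristics

### 3.1. The Rules and the Main Result

Placing job $i$ on an open server with horizon $h$ adds $\max\{0,e_i-h\}$ to the busy time. This is less than the cost $e_i-s_i$ of using an idle server. So the best-cost principle of [10] takes the following form.

**Algorithm 1** Best-Cost Rule

```
Input: Jobs in order of starting times.
1: for every job i do
2:     Rank the open servers. The ranking may depend on the past, but not on e_i.
3:     If some open server has horizon at least e_i, use the highest-ranked such server.
4:     Otherwise, if an open server exists, use the one with the latest horizon.
5:     Otherwise, start up a server.
6: end for
Output: A feasible schedule.
```

In Step 4, we say that the server is *extended*. Ranking by server index gives BCH-T. Ranking by decreasing horizon gives a rule that we call BCH-H.

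**Definition 3.** *A possibly randomized online rule is delayed if it learns the duration of a job immediately after placing it. It is blind if it learns the duration only when the job ends.*

BCH-H always chooses the open server with the latest horizon, so it is a delayed rule. First-fit by starting times (FF-T in [10]) is blind.

**Theorem 4.** *Assume (A1) and (A2), and let $\theta=(g-1)/(2g-1)$. On $E(n,\lambda)$, the following statements hold.*

1. *Every best-cost rule, in particular BCH-T, has regret $O(\lambda^\theta)$.*
2. *Every delayed rule has regret $\Omega(\lambda^\theta)$. Thus BCH-H has regret $\Theta(\lambda^\theta)$, which is the optimal order among delayed rules.*
3. *If $g=2$ and $D$ is bounded away from zero, then every best-cost rule has regret $\Omega(\lambda^{1/3}/\log\lambda)$.*
4. *If the hazard rate $f(u)/\mathbb P(D>u)$ is bounded, then every blind rule has regret $\Omega(\sqrt\lambda)$.*

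Since $\mathbb E[OPT]=\Theta(n\lambda)$, the first statement gives $\mathbb E[ALG]/\mathbb E[OPT]=1+O(\lambda^{-g/(2g-1)})$.

The exponent has an informal explanation. To follow the fluctuations of $N$ with only $w$ free slots, servers must be shut down at rate about $1/w$. Each shutdown may then waste about $w^2$ time units, so the last $g$ jobs of the server must end within $w^2$ of each other. Chance produces such servers at rate $(w^2/\lambda)^{g-1}$. The two rates agree when $w=\lambda^\theta$.

### 3.2. Synchronized Servers

For the rest of this section, fix a best-cost rule. We start with a crude estimate.

**Lemma 5.** *W.o.p., $H(t)=O(\sqrt{\lambda L})$ for all $t\le n$. For any fixed $A$, w.o.p. also $H(t)=O(L)$ for all $t\le A\lambda$.*

*Proof.* Let $s\le t$ be the time of the last start-up. (If there is none, then $H(t)=0$.) No server was open just before $s$, so $H(s)=g-1$. By (1), we get $H(t)\le g-1+N(s)-N(t)$, and Lemma 2 gives the first claim.

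For $t\le A\lambda$, the integral in Lemma 2 is at least $(t-s)\mathbb P(D>A)$, and $\mathbb P(D>A)>0$ by (A2). The second claim follows from $\sup_{z\ge0}\big(C\sqrt{L(z+L)}-cz\big)=O(L)$. □

Next, we find many jobs that outlast the earlier jobs on their server by a wide margin. Put $\mu:=\mathbb E\min\{D,1\}$, fix $R\ge1$ with $\mathbb E[D\mathbf 1_{\{D>R\}}]\le\mu/(8g)$, and let $T_0:=(2R+a+2)\lambda$.

**Definition 4.** *A time $t$ is calm if, just before $t$, every open server has horizon at most $t+R\lambda$. For $T\in[T_0,n]$, a $T$-anchor is a job that starts at a calm time in $[T-T_0,\,T-T_0+R\lambda]$ and ends in $[T,T+\lambda)$. Its followers are the jobs assigned to its server after it, in order of arrival. We write $T^*:=T-(a+1)\lambda$.*

By calmness, the jobs that a $T$-anchor finds on its server end by time $T-T_0+2R\lambda<T^*$. Consequently, the anchor sets the horizon of its server, and different $T$-anchors lie on different servers.

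**Lemma 6.** *Let $T\in[T_0,n]$, and let $J\subseteq[T,T+\lambda)$ be an interval with $|J|\ge L/4$. W.o.p., at least $c|J|$ of the $T$-anchors end in $J$.*

*Proof.* Put $u:=T-T_0+R\lambda\in[\lambda,n]$. The variable $N(u)$ is Poisson with mean at least $\mu\lambda$, so w.o.p. $B(u)\ge\mu\lambda/(2g)$. By the choice of $R$, w.o.p. at most $\mu\lambda/(4g)$ jobs active at $u$ are longer than $R\lambda$.

On each server busy at $u$, take the job that defines the horizon. It was placed in Step 4 or Step 5, so it ends after the horizons of all servers that were open at its start. If its duration is at most $R\lambda$, it therefore started at a calm time in $[u-R\lambda,u]$.

Hence at least $\mu\lambda/(4g)$ jobs start at such times. The calm times form a predictable set. By the second bound of Lemma 1, their measure in $[u-R\lambda,u]$ is w.o.p. at least $\mu\lambda/(8g)$.

A job starting in this interval and ending in $J$ has a duration between $(R+a+2)\lambda$ and $(2R+a+3)\lambda$. By (A2), the region of the $T$-anchors ending in $J$ thus has intensity measure at least $c|J|$. The first bound of Lemma 1 completes the proof. □

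The ending time of a follower is biased, because it influences the choice of the server. To control this bias, we reveal each job in two stages: first its starting time and its server, then its ending time.

Suppose a job starts at time $t$, and consider an open server with horizon $h$. Let $h'$ be the maximum of $t$ and the horizons of all higher-ranked open servers. By Algorithm 1, the set of ending times that lead to this server is

$$(h',\infty)\ \text{ if $h$ is the latest horizon of an open server},\qquad (h',h]\ \text{ otherwise}. \tag{4}$$

Given the first stage, the ending time is distributed as $t+\lambda D$ conditioned on this set. Moreover, by (A1) and (A2), the density of $t+\lambda D$ satisfies

$$\frac c\lambda\le\frac1\lambda f\Big(\frac{e-t}\lambda\Big)\le\frac C\lambda\qquad\text{for } t\in[T-T_0,T^*],\ e\in[T-\lambda/2,\,T+2\lambda]. \tag{5}$$

**Lemma 7.** *Let $x:=\lambda^{2\theta}$ and $T\in[T_0,n]$. W.o.p., at time $T^*$ at least $c\lambda^\theta$ servers carry $g$ jobs that all end in $[T-x,T+gx]$.*

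*Proof.* Note that $x=o(\lambda)$. Call a follower *good* if it starts by time $T^*$ and ends within distance $x$ of the horizon it finds. Let $A_k$ count the $T$-anchors that end in $[T,T+x]$ and whose first $k$ followers exist and are good. Such an anchor and these followers all end in $[T-x,T+(k+1)x]$. We show by induction that w.o.p.

$$A_k\ge c\,x\,(x/\lambda)^k\qquad(0\le k\le g-1). \tag{6}$$

The case $k=0$ is Lemma 6. Let $k\le g-2$, and take an anchor counted by $A_k$. If it has no further follower by time $T^*$, then its server carries exactly $k+1<g$ jobs at that time. By Lemma 5, this happens for $O(\sqrt{\lambda L})$ anchors. On the other hand,

$$x(x/\lambda)^k\ge x(x/\lambda)^{g-2}=\lambda^{1-\theta},$$

and $1-\theta>1/2$. So at least half of the anchors counted by $A_k$ receive a $(k+1)$-st follower by time $T^*$.

Condition on the first stage of such a follower. If the set (4) is contained in $[h-x,h]$, the follower is certainly good. Otherwise, that set contains $(h-x,h]$ or $(h,h+x]$. By (5), the follower is then good with probability at least $cx/\lambda$. Lemma 1 now gives (6) for $k+1$.

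For $k=g-1$, the right-hand side of (6) equals $c\lambda^\theta$. □

### 3.3. The Upper Bound

A server from Lemma 7 may still be extended before it shuts down. However, this can only happen when all open servers are about to become idle, and that produces shutdowns as well.

**Theorem 8.** *Every best-cost rule satisfies $\mathbb EH(t)=O(\lambda^\theta)$, uniformly in $t\le n$.*

*Proof.* Put $v:=(g+1)x$. We first prove the following claim for some $m=c\lambda^\theta$.

*Let $I=(T-x,T+gx]\subseteq[T_0,n]$, and suppose that the conclusion of Lemma 7 holds for $T$. If $H>\lambda^\theta$ throughout $I$, then $I$ contains at least $m$ shutdowns.*

Call a busy server *expiring* while its horizon is at most $T+gx$. There are two cases.

- No expiring server is extended during $I$. The servers from Lemma 7 stay full until $I$ begins, and they are expiring. All of them are therefore shut down in $I$.
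- Some expiring server is extended during $I$. Consider the last such extension. The chosen server had the latest horizon among the open servers, so all open servers were expiring at that moment. There were at least $\lambda^\theta/(g-1)$ of them. Apart from the chosen one, none of them is extended in the rest of $I$, so they are shut down in $I$.

This proves the claim.

Now fix $t\le n$. W.o.p., the claim applies to all intervals $(t-(j+1)v,\,t-jv]\subseteq[T_0,n]$ with $j\in\mathbb Z_+$. By Lemma 5, we may also assume $H\le\lambda^\theta$ on $[0,T_0]$.

Suppose that $H(t)>\lambda^\theta$, and let $[s,t]$ be the maximal interval ending at $t$ on which this inequality holds. Then $s\ge T_0$. A start-up leaves $H=g-1$, and every other event raises $H$ by at most one. Hence $H(s)\le\lambda^\theta+1$, and there is no start-up in $(s,t]$. From (1) and the claim, we obtain

$$H(t)\le\lambda^\theta+1+N(s)-N(t)-m\lfloor (t-s)/v\rfloor .$$

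Let $F(z)$ be the maximum of $N(s)-N(t)$ over $\max\{0,t-z\}\le s\le t$. We have shown that w.o.p.

$$H(t)\le\lambda^\theta+1+F(v)+\sum_{j\ge1}\big(F((j+1)v)-jm\big)^+ .$$

On $[0,n]$, the starting times are a Poisson process of intensity one, and the ending times are a Poisson process of intensity at most one. Read both backwards from $t$. Then $F(z)$ is at most the sum of the maximal deviations of the two processes from their means, over a time $z$. Doob's inequality gives $\mathbb EF(z)^6=O(z^3)$ for $z\ge1$. Using $(F-b)^+\le F^6/b^5$ for $b>0$, we conclude that

$$\mathbb EH(t)\le\lambda^\theta+O(\sqrt v)+C\sum_{j\ge1}\frac{(j+1)^3v^3}{j^5m^5}=O(\lambda^\theta).\qquad\square$$

Together with (3), this proves the first statement of Theorem 4.

## 4. Lower Bounds

### 4.1. The Need for Shutdowns

Let $\Gamma:=\mathbb E\,\Gamma(0,n)$. The following bound applies to every method, online or offline.

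**Lemma 9.** *There is $c_0>0$ such that $w\ge c_0\sqrt\lambda$ or $\Gamma\ge c_0n/w$.*

*Proof.* Let $1\le y\le\lambda$ and $n/2\le s\le n-y$. From $B(s+y)\ge B(s)-\Gamma(s,s+y)$ and $gB(s)\ge N(s)$, we get

$$\big(N(s)-N(s+y)\big)^+\le H(s+y)+g\,\Gamma(s,s+y). \tag{7}$$

As in Lemma 2, $V:=N(s)-N(s+y)$ is a difference of independent Poisson variables. Their means are of order $y$ and differ by at most $\lambda\,\mathbb P(\lambda D>n/2)=o(1)$. Thus $\mathbb EV^2\ge cy$ and $\mathbb EV^4\le Cy^2$. Hölder's inequality gives $\mathbb E|V|\ge c\sqrt y$. Since $\mathbb EV=o(1)$, it follows that $\mathbb EV^+\ge c_1\sqrt y$ for some $c_1\in(0,1]$.

Taking expectations in (7) and integrating over $s$ yields

$$c_1\sqrt y\,n/3\le nw+gy\,\Gamma .$$

Choose $y=(6w/c_1)^2$. If $y>\lambda$, the first alternative holds. Otherwise, $\Gamma\ge nw/(gy)$, which is the second one. □

### 4.2. Delayed and Blind Rules

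For $y>0$, every shutdown at a time $h\le n$ has one of the following types.

- **(S1)** The server is open throughout $(h-y,h)$.
- **(S2)** Its last start-up was after $h-y$.
- **(S3)** It is busy throughout $(h-y,h)$ and full at some time in this interval. At that time, it carries $g$ jobs ending in $(h-y,h]$.

Each shutdown of type (S1) contributes at least $y$ to $\int_0^nH$, so their expected number is at most $nw/y$. From now on, we take

$$y:=2w^2/c_0 .$$

In all lower bounds we may assume $w\le\varepsilon\sqrt\lambda$ for a small constant $\varepsilon$, since otherwise there is nothing to prove. Then $y/\lambda$ is small, $\Gamma\ge c_0n/w$, and type (S1) accounts for at most $\Gamma/2$.

**Theorem 10.** *Every delayed rule has $w=\Omega(\lambda^\theta)$. If the hazard rate of $D$ is bounded, every blind rule has $w=\Omega(\sqrt\lambda)$.*

*Proof.* For a delayed rule, the duration of a job is independent of the past and of the server chosen for it.

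A shutdown of type (S2) requires a start-up by a job shorter than $y$. There are at most $\Gamma(0,n)+N(n)$ start-ups, and $\mathbb EN(n)=O(\lambda)=o(\Gamma)$. So the expected number of such shutdowns is at most $C(y/\lambda)\Gamma\le\Gamma/4$.

For type (S3), fix a job $i$. Call a later job a *companion* of $i$ if it is placed on the same server while $i$ is active and ends within distance $y$ of $e_i$. We claim that, from any stopping time on, the conditional expected number of further companions is at most $q:=Cy/\lambda$.

To see this, consider the jobs placed on that server with starting times in $(e_i-(k+1)\lambda,\,e_i-k\lambda]$, where $k\in\mathbb Z_+$. At most $g$ of them can be longer than $\lambda$, and each one is that long with probability $\mathbb P(D>1)>0$. Their conditional expected number is hence at most $g/\mathbb P(D>1)$. Each of them is a companion with probability at most $(2y/\lambda)\sup_{u\ge k-1}f(u)$. By (A1), these suprema are summable over $k$, which proves the claim.

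Applying the claim repeatedly, job $i$ has at least $g-1$ companions with probability at most $q^{g-1}$. In a shutdown of type (S3), the earliest-starting of the $g$ jobs has this property, and different shutdowns give different jobs. Therefore,

$$\frac{c_0n}{4w}\le\frac\Gamma4\le n\Big(\frac{Cw^2}{\lambda}\Big)^{g-1}.$$

This gives $w^{2g-1}\ge c\lambda^{g-1}$, as required.

For a blind rule, every active job ends at rate at most $C/\lambda$, given the observed history. A shutdown requires a server with a single job, and there are at most $H(t)$ such servers. Thus $c_0n/w\le\Gamma\le Cnw/\lambda$, which gives $w\ge c\sqrt\lambda$. □

Since $\theta\ge1/3$, the second and fourth statements of Theorem 4 follow from (3).

### 4.3. A Special Case: Half-Capacity Jobs

BCH-T is not a delayed rule. It could profit from comparing the new ending time with many horizons. We now show that this gains at most a logarithmic factor if $g=2$ and $D\ge a_0$ almost surely, for some $a_0\in(0,1]$.

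Fix a best-cost rule and put $r:=a_0\lambda/2$. Let $Z(t)$ count the open servers with horizon greater than $t+r$. Every job lasts at least $2r$, so only these servers can have a horizon close to the ending time of a new job.

**Lemma 11.** *Under these assumptions, $\int_0^n\mathbb EZ(t)\,dt=O(n\log^3\lambda)$.*

*Proof.* We proceed in four steps.

*Step 1: The dynamics of $Z$.* Call the end of a job *marked* if its server was full and the other job ends within time $r$. A marked end does not raise $Z$, and any other end raises it by at most one.

While $Z>0$, every new job fills a server counted by $Z$. In Step 3 of Algorithm 1, this holds because the job lasts longer than $r$. In Step 4, it holds because the latest horizon is chosen.

Suppose that $Z(t)>0$, and let $s$ be the last time at which $Z$ rose from zero. Then

$$Z(t)+\#\{\text{marked ends in }(s,t]\}\le1+N(s)-N(t). \tag{8}$$

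*Step 2: A source of marked ends.* Consider the $T$-anchors for $T=T_0,T_0+\lambda,\dots$ up to $n$. Call an anchor *used* if its first follower starts by time $T^*$. An unused anchor is alone on its server at that time. By Lemma 5, w.o.p. only $O(n\sqrt{L/\lambda})$ anchors are unused in total.

Take a used anchor with ending time $h$, and condition on the first stage of its first follower. If the two jobs end within $r$ of each other, the earlier end is marked. We distinguish the two forms of (4).

- If the set is $(h',\infty)$, then by (5) the follower ends in $(h,h+r]$ with probability at least $c$. Let $\pi$ be the point mass at $h$.
- If the set is $(h',h]$, put $z:=\min\{r,h-h'\}$. This set has probability at most $Cz/\lambda$. By (5), the conditional density on $(h-z,h)$ is at least $c/z$. Let $\pi$ be the uniform distribution on $(h-z,h)$.

In both cases, the pair produces a marked end in a given set $S$ with conditional probability at least $c_2\pi(S)$, for a constant $c_2>0$. Different pairs produce different marked ends. Let $\nu$ be the sum of the measures $c_2\pi$ over all used anchors.

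*Step 3: Reduction to poor cells.* For each scale $v=2^kL\le\lambda$ with $k\in\mathbb Z_+$, consider the *cells* $(jv,(j+1)v]\subseteq[T_0,n]$. If $t\le T_0+2\lambda$, or if $t-s<2L$ in (8), then w.o.p. $Z(t)=O(L)$ by Lemmas 5 and 2.

Otherwise, let $v$ be the largest scale with $2v\le t-s$. By Lemma 2, the right-hand side of (8) is at most $C_1\sqrt{vL}$. This bounds both $Z(t)$ and the number of marked ends in the last complete cell of scale $v$ before $t$.

Call a cell *poor* if its $\nu$-measure is less than $2C_1\sqrt{vL}$, and let $P_v$ be the union of the poor cells of scale $v$. By Lemma 1, w.o.p. every cell with at most $C_1\sqrt{vL}$ marked ends is poor. Consequently,

$$\int_0^nZ(t)\,dt\le O(nL)+C_1\sum_v\sqrt{vL}\;|P_v| . \tag{9}$$

*Step 4: Poor cells are rare.* Fix $v$, write $P=P_v$, and assume $\rho:=|P|/n>0$. Call a poor cell *isolated* if there are $h$ in its right half and $z\in(0,r]$ such that

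$$|P\cap(h-z,h)|<\rho z/8 .$$

In that case $z>v/2$, and $(h-z,h)$ covers at least half of the cell. So the union of the cell and $(h-z,h)$ is an interval $I\subseteq[0,n]$ with

$$|P\cap I|\le2\,|P\cap(h-z,h)|<\rho|I|/4 .$$

Take one such interval for each isolated cell, and pass to a minimal subfamily with the same union. It covers no point more than twice. Hence the isolated cells have total length at most $2n\rho/4=|P|/2$.

By Lemma 6, w.o.p. at least $cv$ anchors end in the right half of every cell. For a poor cell that is not isolated, each used anchor among them has $\pi(P)\ge\rho/8$. It follows that

$$c\rho\,\Big(|P|-Cn\sqrt{L/\lambda}\Big)\le\nu(P)\le2C_1\sqrt{L/v}\;|P| .$$

Either $|P|\le2Cn\sqrt{L/\lambda}$, or the bracket is at least $|P|/2$. Since $v\le\lambda$, both cases give $\rho=O(\sqrt{L/v})$.

Each of the $O(\log\lambda)$ summands in (9) is therefore $O(nL)$, which proves the lemma. □

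**Theorem 12.** *If $g=2$ and $D$ is bounded away from zero, then every best-cost rule has $w=\Omega(\lambda^{1/3}/\log\lambda)$.*

*Proof.* We use the types and the value of $y$ from Subsect. 4.2, and may assume $y\le r$. Type (S2) cannot occur.

In type (S3), the later of the two jobs was placed at some time $t$ on an open server whose horizon was within $y$ of its own ending time. That horizon exceeds $t+2r-y\ge t+r$, so the server was counted by $Z$. Such jobs arrive at rate at most $CyZ(t)/\lambda$. Lemma 11 now gives

$$\frac{c_0n}{2w}\le\frac\Gamma2\le\frac{Cy}{\lambda}\,n\log^3\lambda .$$

Inserting $y=2w^2/c_0$, we obtain $w^3\ge c\lambda/\log^3\lambda$. □

With (3), this proves the third statement and completes the proof of Theorem 4.

## 5. The Worst Case of the Greedy Track Heuristic

A *track* is a set of pairwise disjoint jobs. The greedy track heuristic (GTH) repeatedly removes a track of maximum total length and puts each $g$ successive tracks on one server. On unit-size instances it satisfies $GTH\le3\cdot OPT$, see [1, Theorem 5]. As observed in [10], tightness was known only for jobs with flexible starting times.

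**Theorem 13.** *The supremum of $GTH/OPT$ over all $g$ and all unit-size instances with fixed time windows equals 3.*

*Proof.* Let $K\ge2$, $g=2K-1$ and $0<\varepsilon<1$. Form a list of $4K$ sets of positions, in the following order:

- for $i=1,\dots,K$, two copies of $\{0,2,\dots,2i-2\}\cup\{2i+1,2i+3,\dots,2K+1\}$;
- for $i=1,\dots,K-1$, two copies of $\{1,3,\dots,2i-1\}\cup\{2i+2,2i+4,\dots,2K\}$;
- the sets $\{1,3,\dots,2K-1\}$ and $\{2,4,\dots,2K\}$.

For each position $z$ in the $j$-th set, create the job $[z,\,z+1+\varepsilon/j)$. Two jobs overlap exactly if their positions differ by at most one. So a track has at most $K+1$ jobs, and at most $K$ once the positions $0$ and $2K+1$ are exhausted.

By induction, in round $j$ the jobs of the $j$-th set form a track of maximum cardinality and are strictly longer than all other remaining jobs. Thus GTH selects them. Its three servers cover at least $2K$, $2K-2$ and $2K$ positions, so $GTH\ge6K-2$.

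Each position $1,\dots,2K$ has exactly $2(K-1)+1=g$ jobs, and each of the two outer positions has $g+1$. Packing by positions gives $OPT\le(2K+4)(1+\varepsilon)$. Letting $K\to\infty$ and $\varepsilon\to0$ proves the claim. □

## 6. Conclusions

We analyzed best-cost heuristics on random unit-size instances satisfying (A1) and (A2). Their regret is $O(\lambda^{(g-1)/(2g-1)})$, and this order is attained by a variant that is optimal among delayed rules. For bounded hazard rates, every blind rule is worse by a power of $\lambda$. This gives an asymptotic explanation for the advantage of BCH-T over FF-T on the unit-size benchmarks of [10].

The exact order for BCH-T remains open when $g\ge3$ or when arbitrarily short durations occur, as for the exponential distribution. In these cases, its tie-breaking might do better than our bound. It would also be useful to extend the analysis to durations with bounded support, to different job sizes, and to the heuristics that sort by length.
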